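\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}
\title{\huge Limits of Irregular Graph Ensembles for\\ Node-Based Verification-Based Recovery Algorithms in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest success threshold that node-based verification-based recovery can reach through the choice of degree distributions. The sensing graphs are random, with unit weights and arbitrary degree distributions of finite support. The measurements are noiseless, and the non-zero signal elements have a continuous distribution. For the SBB algorithm at compression ratio $r<1$, we give explicit degree distributions whose thresholds approach $r/(1+\sqrt{(1-r)/(1+2r)})$ as the degrees grow. We also prove an upper bound that holds for all degree distributions. The two results match as $r\to1$, where the optimal threshold is $1-\sqrt{(1-r)/3}+O(1-r)$. Thus, when a small fraction $q$ of the signal is zero, the best ensembles save a fraction $(3+o(1))q^2$ of the measurements, whereas optimal recovery saves $q$. For $r=4/5$, where a numerical design of average variable degree four had reached $0.5795$, the optimum over all degrees lies between $0.626$ and $0.644$. For the simpler LM algorithm, we prove that the threshold attained by Luby and Mitzenmacher is exactly optimal over these ensembles whenever $r\ge(1+\sqrt5)/4$.
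\end{abstract}

\section{Introduction}
Let $\boldsymbol v\in\mathbb R^n$ be a signal in which a fraction $\alpha$ of the elements is non-zero. Suppose that it is observed through $m=rn$ measurements, each the sum of a few elements, as prescribed by a sparse bipartite \emph{sensing graph}. \emph{Node-based verification-based} (NB-VB) algorithms recover such a signal by local tests for zero and equal measurements \cite{LM05,SBB06,ZP11}. Their performance on an ensemble of graphs is summarized by the \emph{success threshold}, the density up to which recovery succeeds as $n\to\infty$. The threshold cannot exceed the compression ratio $r$.

Luby and Mitzenmacher \cite{LM05} introduced two such algorithms in the context of coding. For the first, called LM here, they showed that capacity-approaching erasure codes give thresholds approaching
\begin{equation}\label{eq:LM}
\alpha_{\rm LM}(r)=\tfrac12\Big(1+r-\sqrt{(1-r)(1+3r)}\Big).
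\end{equation}
The second is the SBB algorithm of \cite{SBB06}. Zhang and Pfister \cite{ZP11} observed that it is stronger than the message-based version analyzed in \cite{LM05}, and described it by differential equations. A simpler analysis for regular graphs was given in \cite{EHBL11}, and scaling laws for very sparse signals were derived in \cite{ZP09}. The limit $\alpha=r$ is approached by decoders that pass lists of unbounded size \cite{SW04,ZP11}. As noted in \cite{ZP11}, the work \cite{LM05} left capacity-achieving ensembles as an open problem.

The closest work to ours is that of Eftekhari, Banihashemi and Lambadaris \cite{EBL12}. They extended the analysis of SBB to irregular graphs and searched numerically over distributions with a few small degrees. For $r=4/5$, this raised the threshold from $0.4225$ to $0.5795$. Such a search cannot tell how much of the remaining distance to $0.8$ could be covered by other distributions. We are not aware of a published bound for SBB, other than $\alpha\le r$, that applies to all of them.

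In this paper, we bound the optimal threshold $\alpha^*_{\rm SBB}(r)$ from both sides, in the noiseless model of \cite{EBL12} with unit weights and no constraint on the average degrees. Theorem~\ref{th:design} shows that making the fraction of nodes of degree $i$ proportional to $1/i$, on both sides of the graph, gives thresholds approaching
\begin{equation}\label{eq:a0}
\alpha_0(r)=\frac{r}{1+\sqrt{(1-r)/(1+2r)}}.
\end{equation}
Theorem~\ref{th:upper} bounds the threshold of every pair of degree distributions. It implies that $\alpha^*_{\rm SBB}(r)<r$ for all $0<r<1$, and that
\begin{equation}\label{eq:law}
\alpha^*_{\rm SBB}(r)=1-\sqrt{(1-r)/3}+O(1-r)
\end{equation}
as $r\to1$. At the five compression ratios considered in \cite{EBL12}, the upper bound exceeds (\ref{eq:a0}) by between $2.8\%$ and $8.3\%$. For LM, Theorem~\ref{th:LM} shows that (\ref{eq:LM}) is the exact optimum when $r\ge(1+\sqrt5)/4$.

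The upper bounds compare the areas under two curves, as is done for the erasure channel \cite{LMSS01,AKB04}. For SBB, the curves are linked by a differential inequality with a delay. Our main step is to freeze one function in this inequality, after which it is linear in the check degree distribution.

The design needs large degrees, so it does not preserve the complexity per iteration of the graphs in \cite{EBL12}. The upper bounds concern ensembles specified by degree distributions alone. They do not cover structured graphs, such as spatially coupled ones \cite{KP10} or those of Raptor codes \cite{KLS05}.

\section{Ensembles of Graphs and Signals}
Let $\lambda(y)=\sum_{i\ge1}\lambda_iy^i$ and $\rho(y)=\sum_{j\ge1}\rho_jy^j$ be polynomials whose coefficients are the fractions of variable nodes and check nodes of each degree. They do not depend on $n$. The sensing graph is drawn uniformly among the bipartite graphs with these degrees. Its \emph{compression ratio} is $m/n=\lambda'(1)/\rho'(1)$, which we always assume to be less than one.

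Variable nodes carry the signal elements. Independently, each element is zero with probability $1-\alpha$ and is otherwise drawn from a continuous distribution. We call $\alpha\in(0,1)$ the \emph{density factor}. Each check node carries the sum of its neighbors, as in the simulations of \cite{EBL12}. Throughout, $\beta=(1-\alpha)/\alpha$ and
\[
F(s)=\alpha\frac{\lambda'(1-s)}{\lambda'(1)},\qquad
G(a)=\frac{\rho'(1-a)}{\rho'(1)}.
\]
Both functions are non-increasing and convex on $[0,1]$, with $F(0)=\alpha$ and $G(0)=1$. Since $\rho'(1)>1$, the function $G$ is strictly decreasing. For an ensemble of compression ratio $r$,
\begin{equation}\label{eq:area}
\frac{\alpha}{r}=\frac{\int_0^1F(s)\dd s}{\int_0^1G(a)\dd a}.
\end{equation}

\section{Recovery Algorithms and Verification Rules}
A verified variable node is subtracted from its check nodes and deleted. SBB uses the following rules \cite{EBL12}, and LM uses only the first two.
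\begin{itemize}
\item Zero Check Node (ZCN): the neighbors of a check of value zero are verified as zero.
\item Degree One Check Node (D1CN): the only neighbor of a check of degree one receives the value of that check.
\item Equal Check Nodes (ECN): if several checks have the same non-zero value, a variable adjacent to some but not all of them is verified as zero. If exactly one variable is adjacent to all of them, it receives the common value.
\end{itemize}
Almost surely, two checks are equal only if they have the same unverified non-zero neighbors, and a check is zero only if it has none. The rules are therefore local and make no errors.

Let $\alpha^{(\ell)}$ be the limit, as $n\to\infty$, of the probability that a variable is non-zero and unverified after $\ell$ iterations. As in \cite{EBL12}, recovery \emph{succeeds} if $\alpha^{(\ell)}\to0$. The success threshold is the supremum of those $\alpha_1$ for which recovery succeeds at every $\alpha\le\alpha_1$. We write $\alpha^*_{\rm SBB}(r)$ and $\alpha^*_{\rm LM}(r)$ for the suprema of the thresholds over all $(\lambda,\rho)$ of compression ratio at most $r$.

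\section{Asymptotic Analysis}
The analysis in \cite{EBL12} tracks a number of quantities that grows with the degrees. To treat all degree distributions at once, we first show that three quantities decide success. Given $(x,a,b)$, put
\begin{equation}\label{eq:check}
\begin{gathered}
s=G(a),\qquad d=G(a+b),\\
z=G(a)+(a-x)|G'(a)|,
\end{gathered}
\end{equation}
and define the next state by
\begin{equation}\label{eq:var}
\begin{gathered}
x^+=F(s),\qquad b^+=\beta F(z),\\
a^+=F(s)+(s-d)|F'(s)|.
\end{gathered}
\end{equation}
The initial state is $(\alpha,\alpha,1-\alpha)$. Replacing $z$ by $s$ gives the recursion for the message-based decoder of \cite{LM05}. For LM, the state is $(a,b)$, it starts at $(\alpha,1-\alpha)$, and it follows the known recursion \cite{LM05}
\begin{equation}\label{eq:LMrec}
a^+=F(d),\qquad b^+=\beta F(s).
\end{equation}
We call a state a \emph{trap} if $a>0$ and, coordinatewise, it is at most the initial state and at most its own successor. States have non-negative coordinates and satisfy $x\le a$.

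\begin{lemma}\label{lem:DE}
Each algorithm succeeds if and only if $a\to0$ in its recursion. If it succeeds, there is no trap.
\end{lemma}
\begin{proof}
The neighborhood of a variable converges to the usual random tree \cite{RU01}. Hence $\lim_\ell\alpha^{(\ell)}$ is the probability that the root is non-zero and is not verified by any finite sequence of rule applications. Every such sequence lies within a finite depth, so we may truncate the tree at a level of variable nodes and let the depth grow.

On a tree, SBB ultimately verifies the same nodes as the following monotone rules. A zero variable is verified when one of its checks has no unverified non-zero neighbor. A non-zero variable is verified when one of its checks has no other unverified neighbor, or when two of its checks have no other unverified non-zero neighbor. The zeros found by ECN are covered by the first rule once the common variable is verified.

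Call a variable \emph{solved} if it is verified when the rules are run on its own subtree alone. Call a check \emph{clean} if all its non-zero children are solved, and \emph{complete} if all its children are solved. A non-zero variable is \emph{blocked} if it has no clean child.

While a non-zero variable is unverified, its child checks cannot help to verify any other node. The subtrees below them thus evolve on their own. So this variable is solved exactly when it has a complete child or two clean children.

Now consider a child check of an unverified zero variable. As long as the check has an unverified non-zero child, it can be used in only one way: to verify the last such child, together with a clean child of that node. The zero variable is therefore solved exactly when it has an \emph{open} child. By this we mean a check that is clean, or that has exactly one unsolved non-zero child, this child not being blocked.

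For a variable at a given height below the root, let $x$, $a$ and $b$ be the probabilities of being non-zero and blocked, non-zero and unsolved, and zero and unsolved. At the leaves they are $(\alpha,\alpha,1-\alpha)$. By independence of the subtrees, a check one level higher is clean, complete and open with the probabilities $s$, $d$ and $z$ of (\ref{eq:check}). This gives (\ref{eq:var}).

On the domain $x\le a$, convexity of $G$ makes $s,d,z$ non-increasing in each of $x,a,b$. On the domain $d\le s$, convexity of $F$ makes $x^+,a^+,b^+$ non-increasing in each of $s,d,z$. The recursion thus preserves order. Since $a^+\le F(d)\le\alpha$, the first step increases no coordinate, so the states decrease to a limit. By induction, they stay above every trap.

In the limit, the root is non-zero and unverified with probability
\[
\alpha\big[\lambda(1-s)+(s-d)\lambda'(1-s)\big].
\]
If $a>0$, then $s<1$ and this probability is positive. If $a=0$, then $s=1$ and $F(1)=x=0$, so it vanishes.

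For LM, a non-zero variable needs a complete child and a zero variable needs a clean one. This gives (\ref{eq:LMrec}). The probability at the root is $\alpha\lambda(1-d)$, which again vanishes exactly when $a=0$ in the limit.
\end{proof}

Lemma~\ref{lem:nec} turns the absence of traps into inequalities. Define
\[
T(a)=F(G(a)),\qquad \sigma(a)=-G'(a)\qquad(0\le a\le1),
\]
and set $\sigma(a)=0$ for $a>1$. The function $\sigma$ is non-negative and non-increasing.

\begin{lemma}\label{lem:nec}
Suppose that LM or SBB succeeds on an ensemble of compression ratio $r$. Then $T(0)=0$, $T'>0$ on $(0,1)$, and
\begin{equation}\label{eq:ratio}
\frac\alpha r\le\frac{\int_0^1T(a)\sigma(a)\dd a}{\int_0^1a\sigma(a)\dd a}.
\end{equation}
If LM succeeds, then for $0<a\le1$,
\begin{equation}\label{eq:LMnec}
T(a)+\beta T(T(a))<a.
\end{equation}
If SBB succeeds, then for $0<a\le1$ we have $T(a)<a$ and
\begin{equation}\label{eq:key}
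T'(a)\int_a^{a+\beta T(T(a))}\!\!\sigma(y)\dd y\le(a-T(a))\sigma(a).
\end{equation}
\end{lemma}
\begin{proof}
Success forces $F(1)=0$, which gives the first two claims. Let $K$ and $M$ be the numerator and denominator in (\ref{eq:ratio}). Then $\int_0^1G=M+G(1)$ and $\int_0^1F\le K+\alpha G(1)$. By (\ref{eq:area}), $\alpha/r\le\max\{K/M,\alpha\}$. Since $r<1$, this proves (\ref{eq:ratio}).

If (\ref{eq:LMnec}) fails, then $(T(a),\beta T(T(a)))$ is a trap for LM.

For SBB, $T(a)\ge a$ would make $(a,a,0)$ a trap. So put $x=T(a)<a$, $b=\beta T(x)$, $s=G(a)$ and $d=G(\min\{1,a+b\})$. We claim that
\begin{equation}\label{eq:strict}
F(s)+(s-d)|F'(s)|<a.
\end{equation}
The left side is at most $F(d)\le\alpha$, so we may assume $a\le\alpha$. Then $(x,a,b)$ is at most the initial state. Convexity gives $z\le G(x)$, hence $b^+\ge b$, and we have $x^+=x$. As the state is not a trap, $a^+<a$, which is (\ref{eq:strict}). Multiplying (\ref{eq:strict}) by $\sigma(a)$ gives (\ref{eq:key}).
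\end{proof}

\section{Design of Degree Distributions}
If $F(s)$ and $G(a)$ were multiples of $1/s$ and $1/a$, the recursion would be homogeneous of degree one, and success would reduce to contraction along a single ray. The next theorem approximates this situation with finitely many degrees.

\begin{theorem}\label{th:design}
Let $0<r<1$ and $0<\alpha_1<\alpha_0(r)$. There are integers $I,N,D$ such that the ensemble with
\[
\lambda_i\propto\frac1i\ \ (I<i\le I+N),\qquad
\rho_j\propto\frac1j\ \ (1\le j\le D)
\]
has compression ratio at most $r$ and SBB threshold at least $\alpha_1$. Hence $\alpha^*_{\rm SBB}(r)\ge\alpha_0(r)$.
\end{theorem}
\begin{proof}
For each $\alpha$, define $u\in(0,1)$ and $r_0(\alpha)$ by
\begin{equation}\label{eq:u}
\alpha=\frac{1-u}{1+2u^2},\qquad
r_0(\alpha)=\alpha(1+u)=\frac{1-u^2}{1+2u^2}.
\end{equation}
Then $\beta=u(1+2u)/(1-u)$. The function $r_0$ is increasing, and its inverse is $\alpha_0$. We can thus choose $r'\in(0,r)$ and $\delta\in(0,1)$ with
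\[
\theta:=\frac{r_0(\alpha_1)}{(1-\delta)r'}<1.
\]
By Chebyshev's inequality, there is an $A>1$ such that every binomial variable of mean at least $A$ is at least $2$ with probability at least $1-\delta$. Put $s_0=(1-\delta)/A$ and choose $I\ge2$ with
\begin{equation}\label{eq:I}
\sum_{i\ge I}(i+1)(1-s_0)^{i-2}\le\tfrac12.
\end{equation}
Let $N=\lceil r'D\rceil$. The compression ratio is
\[
\frac ND\cdot\frac{\sum_{j=1}^D1/j}{\sum_{i=I+1}^{I+N}1/i},
\]
which tends to $r'$ as $D\to\infty$. Fix $D\ge A$ for which it is at most $r$.

Let $\alpha\le\alpha_1$ and $c=\alpha/N$, so that $cD(1+u)\le\theta(1-\delta)$. Since $F(s)=c\sum_{i=I}^{I+N-1}(1-s)^i$,
\begin{equation}\label{eq:Fb}
F(s)\le c/s,\qquad |F'(s)|\le c/s^2.
\end{equation}
Also, if $B$ is binomial with parameters $D$ and $a$, then
\begin{equation}\label{eq:Gb}
G(a)=\frac{\Pr[B\ge1]}{Da},\qquad |G'(a)|=\frac{\Pr[B\ge2]}{Da^2}.
\end{equation}

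Consider first a state with $a\ge A/D$. Put
\[
\mu=\max\Big\{(1+u)x,\ a,\ \frac{1-u}{u}b\Big\},\qquad
\eta=\frac{1-\delta}{D\mu}.
\]
The function $(2a-x)/a^2$ is non-increasing in both arguments on $0\le x\le a$. So (\ref{eq:check}) and (\ref{eq:Gb}) give
\[
s\ge\eta,\qquad d\ge(1-u)\eta,\qquad z\ge\frac{1+2u}{1+u}\,\eta.
\]
Using (\ref{eq:Fb}), and the same monotonicity for $(2s-d)/s^2$, we obtain
\[
x^+\le\frac c\eta,\quad a^+\le\frac{c(1+u)}\eta,\quad
b^+\le\frac u{1-u}\cdot\frac{c(1+u)}\eta.
\]
Hence $\mu^+\le c(1+u)/\eta\le\theta\mu$. After finitely many steps, we therefore have $a<A/D$.

From then on, $s\ge G(A/D)\ge s_0$ and $1-s\le Da$. By (\ref{eq:I}) and $cD<1$,
\[
a^+\le c\sum_{i\ge I}(i+1)(1-s)^{i-1}\le\frac{cDa}2\le\frac a2.
\]
Thus $a\to0$, and Lemma~\ref{lem:DE} applies.
\end{proof}

\section{Upper Bounds on the Success Threshold}
By (\ref{eq:ratio}), it suffices to show that $T$ lies, on average, below a suitable line through the origin. The difficulty is that a small value of $T$ at one point weakens the constraint at a later point, through the term $T(T(a))$. In both proofs below, the area gained later is charged to the area lost earlier. Theorem~\ref{th:LM} shows this in its simplest form, and Theorem~\ref{th:upper} treats SBB.

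\begin{theorem}\label{th:LM}
For $(1+\sqrt5)/4\le r<1$, we have $\alpha^*_{\rm LM}(r)=\alpha_{\rm LM}(r)$.
\end{theorem}
\begin{proof}
Define $L>1$ by $L(L-1)=\beta$. Then $\alpha L=(\alpha+\sqrt{4\alpha-3\alpha^2})/2$ is increasing in $\alpha$, its inverse function is $\alpha_{\rm LM}$, and it equals $(1+\sqrt5)/4$ at $\alpha=1/2$.

We recall the lower bound from \cite{LM05}. For every $r'<r$, there is an ensemble of ratio at most $r$ whose erasure threshold is at least $r'$ \cite{LMSS01}. This means that $T(a)\le\phi a$, where $\phi=\alpha/r'$. The limit of (\ref{eq:LMrec}) then satisfies $a\le(\phi+\beta\phi^2)a$, so $a=0$ whenever $\alpha L<r'$.

For the upper bound, let LM succeed at some $\alpha\ge1/2$, so that $\beta\le1$. By Fubini's theorem,
\[
\int_0^1\!\Big(T(a)-\frac aL\Big)_{\!+}\sigma(a)\dd a
=\int_0^1\!\!\int_{E_x}\sigma(a)\dd a\dd x,
\]
where $y_+=\max\{y,0\}$ and $E_x=\{a\in[0,1]:a/L<x<T(a)\}$. By (\ref{eq:LMnec}), every $a\in E_x$ satisfies $x+\beta T(x)<a<Lx$. So $E_x$ has length at most $\beta(x/L-T(x))_+$, and $\sigma\le\sigma(x)$ on it. The integral is therefore at most
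\[
\int_0^1\Big(\frac xL-T(x)\Big)_{\!+}\sigma(x)\dd x.
\]
It follows that $\int_0^1(T(a)-a/L)\sigma(a)\dd a\le0$. By (\ref{eq:ratio}), the compression ratio is at least $\alpha L$.
\end{proof}

The bound for SBB has three free parameters, $h>0$, $\kappa\ge0$ and $\omega_0$. In terms of these, let
\begin{gather*}
L=1+h,\qquad w=h/L,\\
\omega(t)=\omega_0-\kappa t\quad(0\le t\le h),\qquad\gamma=\omega(h),\\
P(t)=(1-\omega_0)t+\kappa t^2+\kappa t^3/3,\\
H=P(h)+\gamma hL=h+\omega_0h^2-2\kappa h^3/3.
\end{gather*}

\begin{theorem}\label{th:upper}
Suppose that $\kappa hL\le2\gamma-1$ and that
\begin{equation}\label{eq:cond}
P(t)+\frac{\min\{1,\beta\omega(t)\}}{L}\ge H\qquad(0\le t\le h).
\end{equation}
If SBB succeeds at density factor $\alpha$ on an ensemble $(\lambda,\rho)$ of compression ratio $r<1$, then
\begin{equation}\label{eq:bound}
\alpha\le r\,(1-w+\gamma w^2).
\end{equation}
\end{theorem}
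\begin{proof}
Note that $\omega\ge\gamma\ge1/2$ on $[0,h]$. Set $\omega(t)=0$ for $t>h$. Along the curve $x=T(a)$, write $t=a/x-1$, which is positive by Lemma~\ref{lem:nec}.

\emph{Step 1: linearization.} Keep $T$ fixed. For a bounded function $\tau$ supported on $[0,1]$, define
\begin{align*}
J(\tau)={}&\int_0^1(1-\omega(t))(a-x)\tau(a)\dd a\\
&+\int_0^1\omega(t)T'(a)\int_a^{a+\beta T(x)}\!\tau(y)\dd y\dd a.
\end{align*}
By (\ref{eq:key}), $J(\sigma)\le\int_0^1(a-T(a))\sigma(a)\dd a$. In view of (\ref{eq:ratio}), it suffices to prove
\begin{equation}\label{eq:J}
J(\tau)\ge(w-\gamma w^2)\int_0^1a\tau(a)\dd a
\end{equation}
for $\tau=\sigma$. Both sides are linear in $\tau$. Being non-increasing, $\sigma$ is a non-negative mixture of indicators of intervals $[0,A]$ with $0<A\le1$. So we may take $\tau$ to be such an indicator.

From here on we use only that $T$ is smooth, $T(0)=0$, $T(a)<a$ for $a>0$, and $T'>0$ on $(0,1)$. Replacing $T(a)$ by $T(Aa)/A$ and $[0,A]$ by $[0,1]$ preserves these properties and divides both sides of (\ref{eq:J}) by $A^2$. We may therefore assume $A=1$. It remains to show that $J\ge(w-\gamma w^2)/2$, where
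\begin{align*}
J={}&\int(1-\omega(t))(a-x)\dd a\\
&+\int\omega(t)\min\{\beta T(x),1-a\}\dd x
\end{align*}
and both integrals are along the curve.

\emph{Step 2: removing the delay.} Let $\nu(t)=\min\{1,\beta\omega(t)\}$. Then
\[
\beta\omega(t)T(x)\ge\nu(t)\frac xL-\Big(\frac xL-T(x)\Big)_{\!+}.
\]
As $x$ ranges over a subset of $[0,1]$, the last term contributes at most $\int_0^1(a/L-T(a))_+\dd a$. We charge this to the first integral in $J$. The charge is non-zero only where $t>h$, and there it leaves $(a-x)-(a/L-x)=wa$. Hence
\begin{equation}\label{eq:J2}
\begin{split}
J\ge{}&\int x\psi(t)\dd a\\
&+\int\min\{\nu(t)x/L,\ \omega(t)(1-a)\}\dd x,
\end{split}
\end{equation}
where $\psi(t)=(1-\omega(t))t$ for $t\le h$, and $\psi(t)=w(1+t)$ for $t>h$.

\emph{Step 3: removing the derivative.} Extend the curve by the segment $a=1$, $T(1)\le x\le1$. This changes neither integral in (\ref{eq:J2}). Now $a$ and $t$ are locally absolutely continuous functions of $x\in(0,1]$. Put
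\[
Q(t)=\int_0^t\psi(y)\dd y,\qquad \Pi(t)=(1+t)\psi(t)-2Q(t).
\]
Since $a=(1+t)x$, we have
\begin{equation}\label{eq:exact}
x\psi(t)\dd a=x\Pi(t)\dd x+\mathrm d\big(x^2Q(t)\big).
\end{equation}
The quantity $x^2Q(t)$ is zero at $x=1$. It is $O(a^2)$, and so tends to zero, as $x\to0$. Direct integration gives $\Pi(t)=P(t)$ for $t\le h$, and $\Pi(t)=H$ for $t>h$. With $v=1/x-1\ge t$, inequality (\ref{eq:J2}) becomes
\begin{equation}\label{eq:J3}
J\ge\!\int_0^1\! x\Big[\Pi(t)+\min\Big\{\frac{\nu(t)}L,\,\omega(t)(v-t)\Big\}\Big]\dd x.
\end{equation}

\emph{Step 4: a pointwise bound.} Define the continuous function
\[
C(v)=\begin{cases}
P(v),&0\le v\le h,\\
P(h)+\gamma(v-h),&h\le v\le L^2-1,\\
H,&v\ge L^2-1.
\end{cases}
\]
The polynomial $P$ is convex on $[0,h]$, and $P'(h)=1-\gamma+\kappa hL\le\gamma$. Thus the slope of $C$ never exceeds $\gamma$. Moreover, $H=h+2\int_0^hy\,\omega(y)\dd y>0=P(0)$ and $H>P(h)$, so $C\le H$ everywhere.

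We claim that the bracket in (\ref{eq:J3}) is at least $C(v)$. If $t>h$, it equals $H$. If $t\le h$, then $P(t)+\nu(t)/L\ge H$ by (\ref{eq:cond}), and
\[
P(t)+\omega(t)(v-t)\ge C(t)+\gamma(v-t)\ge C(v).
\]
This proves the claim, so $J\ge\int_0^1xC(v)\dd x$.

Finally, (\ref{eq:exact}) along the line $a=1$, where $t=v$, gives
\[
\int_0^1x\Pi(v)\dd x=\lim_{x\to0}x^2Q(1/x-1)=\frac w2.
\]
The difference $\Pi(v)-C(v)$ equals $\gamma(L^2-1/x)$ for $L^{-2}<x<L^{-1}$ and vanishes elsewhere. Therefore
\[
J\ge\frac w2-\gamma\int_{L^{-2}}^{L^{-1}}(L^2x-1)\dd x=\frac{w-\gamma w^2}2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Define $h>0$ by $h(1+h)^2=\min\{\beta,1\}$. If SBB succeeds at density factor $\alpha$ on an ensemble of compression ratio $r<1$, then
\begin{equation}\label{eq:closed}
\frac\alpha r\le1-\frac h{(1+h)^2}.
\end{equation}
Consequently, $\alpha^*_{\rm SBB}(r)<r$ for $0<r<1$. As $q=1-\alpha\to0$, the infimum of the compression ratios at which SBB succeeds is $1-3q^2+O(q^3)$, and (\ref{eq:law}) holds.
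\end{corollary}
\begin{proof}
Take $\omega_0=1$ and $\kappa=0$. Then $P=0$ and $H=hL$, so (\ref{eq:cond}) holds with equality and (\ref{eq:bound}) is (\ref{eq:closed}). For $\alpha\le r$, the quantity $h/(1+h)^2$ is bounded away from zero, which gives $\alpha^*_{\rm SBB}(r)<r$.

As $\beta\to0$, we have $h=\beta-2\beta^2+O(\beta^3)$ and $h/(1+h)^2=\beta-4\beta^2+O(\beta^3)$. Since $1/\alpha=1+\beta$ and $\beta=q+O(q^2)$, (\ref{eq:closed}) yields
\[
r\ge\frac1{(1+\beta)(1-\beta+4\beta^2+O(\beta^3))}=1-3q^2+O(q^3).
\]
In the other direction, (\ref{eq:u}) gives $q=u+O(u^2)$ and
\[
1-r_0(\alpha)=\frac{3u^2}{1+2u^2}=3q^2+O(q^3).
\]
By Theorem~\ref{th:design}, every ratio above $r_0(\alpha)$ suffices. Solving the two estimates for $q$ gives (\ref{eq:law}).
\end{proof}

By Theorem~\ref{th:LM}, the corresponding infimum for LM is $1-q^2+O(q^3)$. For dense signals, the ECN rule thus triples the number of measurements that the best degree distributions can save, but it does not change the order of the saving.

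\section{Numerical Results}
As a check on Lemma~\ref{lem:DE}, consider the $(4,5)$-regular ensemble at the threshold $0.4225$ reported in \cite{EBL12}. There, the state $(x,a,b)=(0.2398,0.3560,0.2014)$ is a fixed point of (\ref{eq:check})--(\ref{eq:var}) to three decimals.

Table~\ref{T:main} compares our bounds with the best threshold reported in \cite{EBL12} at each compression ratio. Those designs have average variable degree four or five, and all but the first are right-regular. The lower bound is (\ref{eq:a0}), rounded down. For $r=4/5$, unrestricted degree distributions improve on $0.5795$ by at least $8\%$ and by at most $11.2\%$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Bounds on the Optimal Success Threshold of SBB over All Degree Distributions}
\label{T:main}
\begin{tabular}{|c|c|c|c|}
\hline
$r$&Best in \cite{EBL12}&Lower bound&Upper bound $\bar\alpha$\\
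\hline\hline
$4/5$&$0.5795$&$0.6262$&$0.644$\\\hline
$2/3$&$0.4137$&$0.4838$&$0.506$\\\hline
$4/7$&$0.3369$&$0.3948$&$0.419$\\\hline
$5/9$&$0.3431$&$0.3808$&$0.407$\\\hline
$1/2$&$0.3017$&$0.3333$&$0.361$\\\hline
\end{tabular}
\end{table}

The upper bounds follow from Theorem~\ref{th:upper} at $\alpha=\bar\alpha$, with the parameters in Table~\ref{T:cert}. They can be checked by hand. Put
\[
c_0=\beta\omega_0/L-H,\qquad c_1=\beta\kappa/L+\omega_0-1.
\]
Every row satisfies $\kappa hL\le2\gamma-1$, $\omega_0\le1$ and $LH\le1$. The last two conditions give $P\ge0$ and $P(t)+1/L\ge H$. Every row also has $c_0\ge0$, and either $c_1\le0$ or $c_1^2\le4\kappa c_0$. Hence
\[
P(t)+\beta\omega(t)/L-H\ge\kappa t^2-c_1t+c_0\ge0,
\]
and (\ref{eq:cond}) holds. The right side of (\ref{eq:bound}) is at most $0.6439$, $0.5057$, $0.4188$, $0.4062$ and $0.3609$ in the five rows, respectively. Each value is smaller than $\bar\alpha$, so SBB fails at $\bar\alpha$ on every ensemble of compression ratio at most $r$.

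\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\caption{Parameters That Certify the Upper Bounds (the Last Three Columns Are Rounded)}
\label{T:cert}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$r$&$h$&$\omega_0$&$\kappa$&$LH$&$c_0$&$c_1$\\
\hline\hline
$4/5$&$0.304$&$1$&$0.99$&$0.4927$&$0.0460$&$0.4197$\\\hline
$2/3$&$0.43$&$0.87$&$0.5$&$0.8070$&$0.0296$&$0.2114$\\\hline
$4/7$&$0.5$&$0.72$&$0.25$&$0.9888$&$0.0064$&$-0.0489$\\\hline
$5/9$&$0.5$&$0.68$&$0.2$&$0.9800$&$0.0072$&$-0.1257$\\\hline
$1/2$&$0.515$&$0.57$&$0.07$&$0.9996$&$0.0062$&$-0.3482$\\\hline
\end{tabular}
\end{table}

For small $r$, the bounds proved here are further apart. Theorem~\ref{th:design} gives thresholds above $r/2$, while Theorem~\ref{th:upper} with $h=\omega_0=1/2$ and $\kappa=0$ shows that success at any $\alpha\le1/3$ requires $\alpha\le13r/18$. We have not determined the exact value of $\alpha^*_{\rm SBB}(r)$ at any fixed $r$.

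\begin{thebibliography}{99}
\bibitem{LM05}
M.~Luby and M.~Mitzenmacher, ``Verification-based decoding for packet-based low-density parity-check codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, no.~1, pp.~120--127, 2005.

\bibitem{SBB06}
S.~Sarvotham, D.~Baron, and R.~Baraniuk, ``Sudocodes -- fast measurement and reconstruction of sparse signals,'' in \emph{Proc. IEEE ISIT}, 2006, pp.~2804--2808.

\bibitem{ZP11}
F.~Zhang and H.~D. Pfister, ``Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~10, pp.~6754--6770, 2011.

\bibitem{EHBL11}
Y.~Eftekhari, A.~Heidarzadeh, A.~H. Banihashemi, and I.~Lambadaris, ``Density evolution analysis of node-based verification-based algorithms in compressive sensing,'' arXiv:1104.0224.

\bibitem{ZP09}
F.~Zhang and H.~D. Pfister, ``Verification decoding of high-rate LDPC codes with applications in compressed sensing,'' arXiv:0903.2232.

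\bibitem{SW04}
A.~Shokrollahi and W.~Wang, ``Low-density parity-check codes with rates very close to the capacity of the $q$-ary symmetric channel for large $q$,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{EBL12}
Y.~Eftekhari, A.~H. Banihashemi, and I.~Lambadaris, ``Analysis and design of irregular graphs for node-based verification-based recovery algorithms in compressed sensing,'' arXiv:1204.5136.

\bibitem{LMSS01}
M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~2, pp.~569--584, 2001.

\bibitem{AKB04}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~11, pp.~2657--2673, 2004.

\bibitem{KP10}
S.~Kudekar and H.~D. Pfister, ``The effect of spatial coupling on compressive sensing,'' arXiv:1010.6020.

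\bibitem{KLS05}
R.~Karp, M.~Luby, and A.~Shokrollahi, ``Verification decoding of Raptor codes,'' in \emph{Proc. IEEE ISIT}, 2005.

\bibitem{RU01}
T.~Richardson and R.~Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~2, pp.~599--618, 2001.
\end{thebibliography}
\end{document}
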